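# Sampling finite data sets with pure-jump generative models: a golden-ratio threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The jump-driven generative models introduced by Baule reverse a noising process with a generalized score function and are sampled with an explicit exponential integrator. I ask whether this integrator converges as the step size vanishes, when the score is exact and the target is a finite data set. The noise is a pure jump process whose amplitudes are Gaussian scale mixtures with a regular small-jump law, $\mathbb P(|A|\le r)\asymp r^a$. In dimension $d\ge3$, the early-stopped ODE sampler converges to the correct distribution if and only if $a\le(1+\sqrt5)/2$. The jump Laplace model has $a=2$ and therefore fails. In the small-step limit, its ODE and SDE samplers both develop tails at least as heavy as a Cauchy distribution. For this model with a single data point at the origin and $d\ge2$, the limit law of the ODE sampler is found explicitly. Without early stopping, its output after $N$ steps escapes to infinity like $(\log N)^U$, with $U$ uniform on $[0,1]$.

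## 1 Introduction

A score-based generative model consists of a time-reversed dynamics and a numerical scheme that integrates it [1]. For Gaussian noise and a finite data set, the score is smooth and Lipschitz at every positive noise level. If the score is exact and the sampler stops at a positive time, refining the time grid therefore removes the discretization error.

Baule [2] extended this framework to noise with Poisson jumps. His main example is the jump Laplace (JL) model, a pure jump process with a generalized score in closed form. Such noise leaves a sample unperturbed with positive probability at every time. The generative flow must therefore deliver mass to the data points throughout its run, and its velocity can be infinite there. Early stopping does not remove this singularity. This raises a question: *for which jump amplitudes do more sampling steps lead to the correct distribution?*

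The answer depends on the exponent $a$ in $\mathbb P(|A|\le r)\asymp r^a$ as $r\to0$. All results concern the exact score and the amplitude class (A) of Section 2.

- For any finite data set in $d\ge3$, or a single point in $d\ge2$, the early-stopped ODE sampler converges to the correct law exactly when $a$ is at most the golden ratio (Theorem 1).
- For the JL model and any finite data set in $d\ge3$, the Wasserstein-1 error of both early-stopped samplers of [2] tends to infinity as the grid is refined (Theorem 2).
- For the JL model with data $\delta_0$ in $d\ge2$, the ODE sampler has an explicit limit law with no mass at the data point. Its final output diverges in probability (Theorem 3).

### 1.1 Relationship with other works

**Generative models with jumps.** Stable noise was introduced in [3], and the generalized score was extended to general jump-diffusions in [4]. For $\alpha$-stable noise and compactly supported data, Hammani and Boyer [5] bound the discretization error of the early-stopped exponential integrator by $O(h^{1/\alpha})$, under regularity assumptions. Stable noise smooths the data instantly, so the singularity studied here does not arise. I know of no previous analysis of the small-step limit of the samplers in [2].

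**Failure of Euler schemes.** Explicit schemes with superlinear drift can have diverging moments while converging in probability [6]. Zhou [7] constructs learned fields with small error whose discretizations converge weakly but diverge in Wasserstein distance. Here the score is exact, and weak convergence itself fails.

**Intermittent maps.** Near a data point, the JL sampler in $d\ge3$ resembles Boole's map $x\mapsto x-1/x$ [8]. For interval maps with a neutral fixed point and a critical point or singularity, the absolutely continuous invariant measure is finite exactly when the product of the two orders is below one [9, 10]. That product is $a(a-1)$ here. Those results concern a single autonomous map. The present problem is a small-step limit of time-dependent maps in $\mathbb R^d$, and the scheme still converges when the product equals one.

I borrow inducing and distortion estimates from this literature, and the use of families of curves from [11]. Overshoot laws for intermittent maps appear in [12]. The uniform law for a logarithmic overshoot in renewal theory is due to Erickson [13].

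## 2 Generative models with pure jump noise

The forward process of [2] without Gaussian component is
$$dY=-\tfrac12Y\,dt+dL,\qquad Y(0)\sim\mu=\sum_jw_j\delta_{\mathbf y_j}.$$
The sum is finite, $w_j>0$, and $L$ is a compound Poisson process of rate $\lambda$. Its amplitudes $A$ have law $\mathcal N(0,\Gamma I)$ given a random variance $\Gamma$. I assume:

**(A)** Either $\Gamma$ has finite mean and a density asymptotic to $c\,s^{a/2-1}$ as $s\to0$, with $c>0$ and $0<a<d$; or $\Gamma$ is a positive constant, in which case $a:=d$.

In both cases $\mathbb P(|A|\le r)\asymp r^a$. The JL model has $\lambda=1$ and $\Gamma$ exponential with mean $\sigma^2$. Its amplitudes follow the Laplace law $\mathrm L_d(\sigma^2)$, and it satisfies (A) with $a=2$ when $d\ge3$.

The law $p_t$ of $Y(t)$ has atoms of total mass $e^{-\lambda t}$ at the points $e^{-t/2}\mathbf y_j$, and a positive density elsewhere. The generalized score is
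$$\mathcal S=\frac{\nabla\mathcal V}{p_t},\qquad \hat{\mathcal V}(k,t)=\hat p_t(k)\,\frac{\lambda(1-\mathbb Ee^{ik\cdot A})}{|k|^2},$$
with $\mathcal S=0$ at the atoms. The probability flow ODE is $\dot X=\frac12X+\mathcal S$, run from time $T$ towards $0$.

With $h=T/N$ and $t_n=T-nh$, the ODE and SDE samplers of [2] are
$$X_{n+1}=e^{h/2}X_n+2(e^{h/2}-1)\,\mathcal S(X_n,t_n),\tag{1}$$
$$X_{n+1}=e^{h/2}X_n+4(e^{h/2}-1)\,\mathcal S(X_n,t_n)+\tilde J_n.\tag{2}$$
The jump increments $\tilde J_n$ are independent and vanish with probability $e^{-\lambda h}$. I write $X^h(t)=X_{\lfloor(T-t)/h\rfloor}$ for the sampler stopped at time $t$.

## 3 From continuous time to finite steps

**Theorem 1.** *Assume (A). Let $\mu$ be finitely supported with $d\ge3$, or a single point with $d\ge2$. Start (1) from $X_0\sim p_T$ and fix $t\in(0,T)$. Put $\varphi=(1+\sqrt5)/2$.*

1. *If $a\le\varphi$, then as $h\to0$, $X^h(t)$ converges in probability to the solution of the probability flow ODE, whose law is $p_t$.*
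2. *If $a>\varphi$, the laws of $X^h(t)$ do not converge weakly to $p_t$ along any sequence $h\to0$.*

The following heuristic explains the threshold. The proof is in Appendices A–C.

At distance $r$ from a data point, the speed is of order $r^{1-a}$. For $a>1$, a step overshoots the point when $r\lesssim h^{1/a}$. In units of $h^{1/a}$, a particle at distance $x\ll1$ is thrown to distance $x^{1-a}$ and needs about $x^{-a(a-1)}$ steps to return. The dynamics is expanding, so $x$ is roughly uniform at each return. The number of steps per excursion then has tail
$$\mathbb P(k>m)\asymp m^{-1/(a(a-1))}.$$
The longest excursion during $1/h$ steps lasts a macroscopic time exactly when $a(a-1)>1$, that is, when $a>\varphi$.

### 3.1 The JL model

For Boole's map the failure can be seen directly. The map $x\mapsto x-h/x$ sends a centred Cauchy law of scale $b$ to one of scale $b+h/b$ [14]. Thus $b^2$ grows by at least $2h$ per step, although the ODE $\dot x=-1/x$ moves every point towards zero. Heavy tails also appear in the actual model.

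**Theorem 2.** *Consider the JL model with finitely supported $\mu$ in $d\ge3$. Start (1) or (2) from $p_T$ or from $\mathrm L_d(\sigma^2)$. For each $t\in(0,T)$ there is $c>0$ such that*
$$\liminf_{h\to0}\mathbb P(|X^h(t)|>R)\ge c/R\qquad\text{for all }R\ge1.$$
*In particular, the Wasserstein-1 distance between the law of $X^h(t)$ and $p_t$ tends to infinity.*

For a single data point the limit can be computed. With $K_\nu$ the modified Bessel function, define
$$Q(r)=\frac{K_{d/2}(r)}{K_{d/2-1}(r)},\qquad H(r)=\int_0^r\frac{dr'}{Q(r')},\qquad \Pi(w)=\frac1{H^{-1}(w)}.$$
Let $\chi$ be the nonincreasing solution of $\int_0^s\chi(w)\Pi(s-w)\,dw=1$ for $s>0$, and set
$$G_y(s)=\int_0^s\chi(w)\,\Pi(s+y-w)\,dw .\tag{3}$$
This is the probability that a driftless subordinator with Lévy tail $\Pi$ overshoots the level $s$ by more than $y$.

**Theorem 3.** *Consider the JL model with $\mu=\delta_0$ in $d\ge2$, and start (1) from $\mathrm L_d(\sigma^2)$.*

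1. *Fix $t\in(0,T)$ and $r>0$. With $\tau=\log\frac{1-e^{-T}}{1-e^{-t}}$ and $y=H(\sqrt2\,r/\sigma)$,*
$$\lim_{h\to0}\mathbb P(|X^h(t)|>r)=e^{-\tau-y}+\int_0^\tau e^{-s}\,G_y(\tau-s)\,ds.\tag{4}$$
*The limit law has no mass at the origin.*
2. *For fixed $T$ and $N\to\infty$, the final output satisfies*
$$\frac{\log|X_N|}{\log\log N}\ \Longrightarrow\ \mathrm{Uniform}[0,1].$$

The exact ODE gives only the first term in (4), and places the remaining mass $1-e^{-\tau}$ at the origin. In the limit, the sampler loses all of that mass. The proof is in Appendix D.

### 3.2 Convergent variants

In the setting of Theorem 1, there are two ways to obtain convergence.

1. *Changing the amplitudes.* The generalized Laplace laws reviewed in [2] have $\Gamma$ Gamma distributed with shape $\nu$, so $a=2\nu$ when $2\nu<d$. In this range the sampler converges exactly for $\nu\le\varphi/2\approx0.809$. The JL model uses $\nu=1$. Gaussian amplitudes have $a=d$ and also fail.
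2. *Truncating the drift.* Capping the length of the velocity $e^{t/2}\mathcal S$ at $h^{-1/2}$ restores convergence for every $a$; see Appendix C. This is the idea of taming [6].

## 4 Conclusion

For pure jump noise, correctness of the generative ODE does not imply consistency of its explicit integrator, even with an exact score and early stopping. For finite data sets in $d\ge3$ and amplitudes in class (A), the small jumps decide the matter, and the JL model is on the divergent side.

The theorems do not describe a fixed trained network. A Lipschitz network smooths the singularity, and the scheme then converges to that network's flow. I have not treated several data points in $d=2$, or data on a manifold of positive dimension.

## Appendix A. The generalized score near a data point

Use the coordinates $Z=e^{t/2}X$, in which the data points are at rest, and put $u(z,t)=e^{t/2}\mathcal S(e^{-t/2}z,t)$. Then (1) becomes the Euler scheme
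$$Z_{n+1}=Z_n+\hat h\,u(Z_n,t_n),\qquad\hat h=2(1-e^{-h/2})\sim h.$$

Let $\Sigma_t=\sum_{\tau_i\le t}e^{\tau_i}\Gamma_i$, where the $\tau_i$ are the jump times, and let $\phi_s$ be the density of $\mathcal N(0,sI)$. With $\Gamma$ independent of $\Sigma_t$, define
$$g_t=\mathbb E[\phi_{\Sigma_t};\Sigma_t>0],\qquad U_t=\frac12\int_0^\infty J_t(s)\phi_s\,ds,\qquad J_t(s)=\lambda\,\mathbb P(\Sigma_t\le s<\Sigma_t+e^t\Gamma).$$
The law of $e^{t/2}Y(t)$ is $q_t=e^{-\lambda t}\mu+g_t*\mu$. Taking Fourier transforms gives
$$\partial_tq_t=\Delta U_t*\mu,\qquad u=\frac{\nabla U_t*\mu}{g_t*\mu}\quad\text{off the data}.$$
Off the data, $u$ is smooth in $z$, with derivatives continuous in $(z,t)$. All estimates below are uniform for $t$ in compact subsets of $(0,T]$.

**Local form.** The function $J_t$ is bounded and integrable, with $J_t(0+)=\lambda e^{-\lambda t}$. When $a<d$, the positive part of $\Sigma_t$ has density asymptotic to $c(t)s^{a/2-1}$ at zero, because configurations with two or more jumps contribute $O(s^{a-1})$. Substituting $s=r^2s'$ in the mixtures gives
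$$g_t(r)\sim c_1(t)\,r^{a-d},\qquad j_t(r):=-U_t'(r)\sim c_2(t)\,r^{1-d}\qquad(r\to0).$$
These relations may be differentiated, since each derivative is again such an integral. For constant $\Gamma$, the function $g_t$ is smooth and positive, and the same relations hold with $a=d$.

Place a data point of weight $w$ at the origin, and write $r=|z|$, $\hat z=z/r$. Near this point,
$$u=\frac{-wj_t\hat z+M(z)}{wg_t+D(z)},$$
where the smooth functions $M$ and $D\ge0$ come from the other points. Hence $u=-v(r)\hat z+W(z)$, with
$$v=\frac{wj_t}{wg_t+D(0)},\qquad W=\frac{M+v\hat z\,(D-D(0))}{wg_t+D}.$$
Put $\gamma=a-1$ and $\kappa=\min(d-1,\,d+1-a)$. On a punctured ball $0<r\le r_0$,
$$v\asymp r^{-\gamma},\qquad r^2|v''|\le Cv,\qquad|W|+r|\nabla W|\le Cr^{\kappa}v,\qquad -rv'\asymp v\ \text{ if }\gamma>0.\tag{5}$$

For $\gamma>0$ and $d\ge3$, we have
$$\kappa>\min(a,1/\gamma).\tag{6}$$
Indeed, if $a\le2$ then $\kappa\ge2>\varphi\ge\min(a,1/\gamma)$, and if $a>2$ then $\kappa\ge1>1/\gamma$. For a single data point $W=0$, so (5) and (6) hold with $\kappa=2$, also in $d=2$.

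**The exact flow.** The flux is integrable, since $\|\nabla U_t\|_{L^1}\le C\int J_t(s)s^{-1/2}ds<\infty$. The superposition principle [15] states that a weakly continuous probability solution of a continuity equation with integrable flux is the family of marginals of a measure on integral curves. It applies to $q_t$ in reverse time, with $u=0$ on the data.

These curves are determined by their starting points. Indeed, $u$ is locally Lipschitz off the data, and by (5) no curve can leave a data point. Thus the flow $Z(t)$ started from $q_T$, and stopped on reaching the data, exists almost surely and has law $q_t$.

## Appendix B. The Euler scheme near a singular sink

### B.1 Distortion along one excursion

Let $f_n(r)=r-V_n(r)$, where $V_n$ is positive and decreasing and $r^2|V_n''|\le CV_n$. Let $\xi_n$ be the zero of $f_n$. Call $(0,\xi_n)$ the *core*: it is the set of radii from which a step overshoots. Assume $-rV_n'\ge cV_n$ there. Note that $f_n'\ge1$ everywhere and $f_n'\ge1+c$ in the core. Dots denote derivatives in a parameter $s$.

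**Lemma 4.** *Let $r_m(s),\dots,r_{m'}(s)$ be positive $C^1$ functions with $r_n>\xi_n$ for $m<n<m'$, and $|\dot r_n|\le C|\dot r_{m'}|$ for all $n$. Suppose that $r_n-r_{n+1}\ge V_n(r_n)/2$ at steps outside the core. If $r_m$ is in the core, suppose that $r_{m+1}\le2V_m(r_m)$ and $|\dot r_{m+1}|\ge cf_m'(r_m)|\dot r_m|$. Then*
$$\sum_{m\le n<m'}\Big|\frac d{ds}\log f_n'(r_n)\Big|\le C\,\frac{|\dot r_{m'}|}{\xi_{m'-1}}.$$

*Proof.* A step outside the core contributes at most $C(r_n-r_{n+1})r_n^{-2}|\dot r_{m'}|$. By telescoping $1/r_n$, these terms sum to at most $C|\dot r_{m'}|/r_{m'-1}$, and $r_{m'-1}>\xi_{m'-1}$.

A core step contributes at most $C|\dot r_m|/r_m\le C|\dot r_{m+1}|/V_m(r_m)$. If $m'=m+1$, then $V_m(r_m)\ge\xi_m$. Otherwise $2V_m(r_m)\ge r_{m+1}\ge\xi_{m'-1}$. ∎

### B.2 Trapping and ejection

**Proposition 5.** *Let the fields $u_n=-v_n\hat z+W_n$ satisfy (5) and (6) uniformly in $n$, with $\gamma>0$. Fix $T$. There are constants $\epsilon_0,c,C>0$ with the following property.*

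*Let $0<r_1<r_2\le\epsilon\le\epsilon_0$. Take $Z_0$ uniform on a segment $\{r\theta:r_1<r<r_2\}$, $|\theta|=1$, and set $Z_{n+1}=Z_n+hu_n(Z_n)$. As $h\to0$, uniformly in $\theta$ and $(u_n)$:*

*(a) If $a\le\varphi$, the probability that $|Z_n|>\epsilon$ for some $n\le T/h$ tends to zero.*

*(b) If $a>\varphi$ and $R\ge\epsilon$ is fixed, then with probability at least $c(\epsilon/R)^{1/\gamma}-o(1)$, the first exit from the $\epsilon$-ball occurs within $C\epsilon^a/h$ steps and lands in $\{R\le|z|\le2R\}$.*

*Proof.* Put
$$\ell=h^{1/a},\qquad\zeta_n=Z_n/\ell,\qquad x_n=|\zeta_n|,\qquad\bar x=\epsilon/\ell,\qquad\beta=1/(a\gamma).$$
Constants do not depend on $\epsilon$ or $h$, and $h$ is small given $\epsilon$. For $x_n\le\bar x$,
$$\zeta_{n+1}=f_n(x_n)\hat\zeta_n+\omega_n(\zeta_n),\qquad V_n\asymp x^{-\gamma},\qquad|\omega_n|+x|\nabla\omega_n|\le C(\ell x)^\kappa V_n.$$
The functions $f_n$ are as in B.1, with $\xi_n\asymp1$.

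Choose $\kappa'$ with $\min(a,1/\gamma)<\kappa'<\kappa$, and put $s_*=\ell^{\kappa'}$. *Discard* an orbit as soon as $|f_n(x_n)|\le s_*$. At every other step, the relative error
$$e_n=(\ell x_n)^\kappa\,V_n(x_n)/|f_n(x_n)|$$
is at most $C(\epsilon^\kappa+\ell^\kappa/s_*)$, and $x_{n+1}=|f_n(x_n)|(1+O(e_n))$.

*Step 1: single orbits.* Outside the core, $x_n-x_{n+1}=V_n(x_n)(1+O(\epsilon^\kappa))$. Hence $x_n^a-x_{n+1}^a\asymp1$, and descending from $x$ to the core takes $\asymp x^a$ steps. A core point $x$ is sent to a radius with $1+x_{n+1}\asymp x^{-\gamma}$. If this radius is at most $\bar x$, the number $k$ of steps until the next core visit therefore satisfies
$$k\asymp x^{-a\gamma},\qquad\text{that is,}\qquad 1/x\asymp k^\beta.\tag{7}$$

Outside the core, $e_n\le C\ell^\kappa x_n^{\kappa-1}(x_n-x_{n+1})(1+1/|f_n|)$. In the core, $e_n\le C\ell^\kappa(1+1/|f_n|)$. Also $|f_n|\ge c$, except at a step that lands in the core. So an excursion of length $k$ that ends at radius $x'$ has
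$$\sum e_n\le C\ell^\kappa\,(k^{\kappa/a}+1/x').\tag{8}$$
In the same way, the initial descent, or any single excursion within radius $\bar x$, has $\sum e_n\le C(\epsilon^\kappa+\ell^\kappa/s_*)$.

*Step 2: curves.* Parametrize the segment by $s=x_0$. Let $\vartheta_n$ be the tangent of the angle between $\dot\zeta_n$ and the radial line, so $\vartheta_0=0$.

The unperturbed map multiplies $|\dot x|$ by $f_n'$, and multiplies $\vartheta$ by $\pi_n=|f_n|/(x_nf_n')$. Here $\pi_n\le1$ outside the core and $\pi_n\le C$ inside. If $\vartheta_n\le1$, the term $\omega_n$ changes the image tangent vector by $O(e_nf_n'|\dot x_n|)$, and the radial direction at the image point by $O(e_n)$. Therefore
$$|\dot x_{n+1}|=f_n'\,|\dot x_n|\,(1+O(e_n)),\qquad\vartheta_{n+1}\le\pi_n\vartheta_n+Ce_n.$$

As long as $\sum e_i\le1$, all products $\prod_{m\le i<n}\pi_i$ are bounded. This is clear if there is no core time in $[m,n)$. Otherwise let $m_1$ be the last one. The factors from $m_1$ onwards have product at most $C$. If $m_1>m$, the earlier factors telescope to at most
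$$C\,\frac{x_{m_1}}{x_m\prod_{m\le i<m_1}f_i'}\le\frac{C}{x_mf_m'}\le C,$$
because $xf_m'\ge x+cV_m\ge c$.

By induction, while $\sum_{i<n}e_i$ is below a small absolute threshold,
$$\vartheta_n\le1,\qquad|\dot x_n|\asymp|\dot x_m|\prod_{m\le i<n}f_i'(x_i)\quad(m\le n).\tag{9}$$
In particular, $x_n$ is strictly monotone on each parameter interval where this holds.

*Step 3: cells.* A *cell* at time $n$ is an interval of undiscarded parameters with the same core times up to $n$, which $x_n$ maps monotonically onto $(s',\xi_n)$ for some $s'\le2s_*$.

If its completed excursions have lengths $k_1,\dots,k_j$, put
$$B=\ell^\kappa\sum_{i\le j}(k_i^{\kappa/a}+k_i^\beta).$$
Call the cell *admissible* if $B\le b_0$. By (7) and (8), the total error up to the end of its next excursion is at most $C(b_0+\epsilon^\kappa+\ell^\kappa/s_*)$. Choose $b_0$ and $\epsilon_0$ so small that (9) applies.

An admissible cell is subdivided as follows. Put $x_*=\min(\bar x,c_0s_*^{-\gamma})$, with $c_0$ small. Remove the points with $|f_n|>x_*/2$ and the discarded points. After one step, the radius of the remaining interval increases monotonically from about $s_*$ to about $x_*/2$. The part in the core is a new cell. The rest is an arc whose inner end is on the boundary of the core.

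At each further step, this arc loses a discarded piece and one new cell. Its outer end stays outside the core for more than $k_*=\lfloor c_1x_*^a\rfloor$ steps, if $c_1$ is small. We thus obtain one child cell for each $k=1,\dots,k_*$. All other undiscarded points of the parent are said to *escape*, and are not followed further.

The initial segment is cut into cells and discarded pieces in the same way, apart from two end pieces. By (9), these have length $O(1)$ in $s$, and hence probability $O(\ell)$.

Now take a child cell at time $m+1$, together with the adjacent piece discarded at step $m$. On their union, $y=|f_m(x_m)|$ is monotone and ranges over an interval $(0,y_1)$ with $y_1\asymp1$. Apply Lemma 4 to the initial descent and to each excursion, using $y$ as the last radius. By (9), and because each core visit expands by $1+c$, the bounds form a geometric series. Thus
$$\Big|\frac d{ds}\log\prod_{i\le m}f_i'(x_i)\Big|\le C|\dot y|.$$
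Together with (9), this shows that $y$ has conditional density $\asymp1$. The discarded piece therefore has at most $Cs_*$ times the measure of the child, and the radius on the child has conditional density $\asymp1$.

Set $k=0$ on discarded and escaping points. Conditionally on an admissible cell, (7) now gives
$$\mathbb P(\text{discard})\le Cs_*,\qquad\mathbb P(\text{escape})\le Cx_*^{-1/\gamma},\qquad\mathbb P(k\ge m)\le Cm^{-\beta}.\tag{10}$$
It also gives $\mathbb P(k\ge m)\ge cm^{-\beta}$ for $m\le ck_*$. We stop following an orbit when it is discarded, escapes, or reaches an inadmissible cell.

*Step 4: proof of (a).* Here $\beta\ge1$ and $\kappa>\kappa'>a$. Let $\mathsf M$ count the admissible cells visited by time $T/h$. Their excursion lengths satisfy $\sum k_i\le C/h$.

If $a<\varphi$, then $\mathsf M\le C/h$, and the probability of discard or escape per cell is $o(h)$.

If $a=\varphi$, that probability is $O(\epsilon^{-a}h)$. In this case each $k_i$ has conditional mean at least $c\log(1/h)$, so $\mathbb E\mathsf M\le C/(h\log(1/h))$.

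In both cases the total probability of discard or escape tends to zero. It remains to check admissibility. We have
$$\ell^\kappa\sum k_i^{\kappa/a}\le\ell^\kappa k_*^{\kappa/a-1}\sum k_i\le C\epsilon^{\kappa-a},\qquad\mathbb E\,\ell^\kappa\sum k_i^\beta\le C\ell^{\kappa-a}\log(1/h)\to0.$$
For small $\epsilon_0$, the first bound is below $b_0/2$. So with probability tending to one, the orbit is followed until time $T/h$ and stays within radius $\bar x$.

*Step 5: proof of (b).* Here $\beta<1$ and $\kappa>\kappa'>1/\gamma$. Thus $x_*=\bar x$ and $s_*=o(\bar x^{-1/\gamma})$. From each admissible cell, the escape probability is $\asymp\bar x^{-1/\gamma}$. The expected number of admissible cells visited is therefore at most $C\bar x^{1/\gamma}$.

By (10), the total discard probability tends to zero. Moreover,
$$\mathbb EB_{\rm final}\le C\bar x^{1/\gamma}\,\ell^\kappa\,\bar x^{\kappa-1/\gamma}=C\epsilon^\kappa,\qquad\mathbb E\sum k_i\le C\bar x^{1/\gamma}\,\bar x^{a-1/\gamma}=C\epsilon^a/h.$$
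By Markov's inequality, for small $\epsilon_0$, the orbit escapes from a cell visited before time $C\epsilon^a/h$ with probability at least $1/2$. So the expected number of admissible cells visited before that time is at least $c\bar x^{1/\gamma}$.

From each such cell, the next iterate lands in $\{R\le|z|\le2R\}$ with conditional probability at least $c(\ell/R)^{1/\gamma}$. Indeed, this happens on an interval of core radii whose length and distance from zero are both of that order, which is much larger than $s_*$. These events are escapes, so they are disjoint. Summing their probabilities proves (b). ∎

## Appendix C. Proofs of Theorems 1 and 2

I use one standard fact. Near an exact trajectory that stays away from the data, the Euler maps converge in $C^1$ to the flow map. For a small ball of initial points, the image of Lebesgue measure therefore has densities that are bounded above, and bounded below on some fixed ball, uniformly in small $h$.

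Proposition 5 is applied with step $\hat h$, after disintegrating in polar coordinates. The field is frozen after the stopping time $t$.

**Theorem 1, part 1.** Atoms are fixed by both the scheme and the flow. Trajectories that have not reached the data by time $t$ are covered by the fact above.

Fix a small $\epsilon$. Any remaining trajectory lies in the punctured $\epsilon/2$-ball of a data point at some rational time before its arrival. The same holds for a small ball of initial points around it, and countably many such balls cover all these trajectories. It suffices to show that the scheme subsequently stays in the $\epsilon$-ball, outside a set of initial points whose measure tends to zero.

For $1<a\le\varphi$, this is Proposition 5(a). For $a\le1$, the field $u$ is bounded near the point, and (5) gives $u\cdot\hat z\le-|u|/2$. Consequently
$$|z+\hat hu|^2\le|z|^2-\hat h|z||u|+\hat h^2|u|^2\le\max(|z|,\hat h|u|)^2,\tag{11}$$
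and the scheme cannot leave the ball. Since $\epsilon$ is arbitrary, $Z^h(t)\to Z(t)$ in probability. ∎

Inequality (11) also proves the claim about truncation in Section 3.2. Truncation preserves the direction of $u$, gives $\hat h|u|\le\sqrt h$, and is inactive on compact sets away from the data for small $h$.

**Theorem 1, part 2.** Put a data point at the origin and let $\mathcal A=\{r_0/4\le|z|\le r_0\}$. Choose $\Delta<T-t$ so that $\Delta\sup|u|<r_0/20$, the supremum being over $\mathcal A\times[t,T]$. Choose $\epsilon$ so small that the time in Proposition 5(b) is below $\Delta/2$, and exact trajectories in the $\epsilon$-ball reach the origin within time $\Delta/2$.

Since $q_{t+\Delta}$ has a positive density, some exact trajectory is in the punctured $\epsilon/2$-ball at time $t+\Delta$. Let $\mathcal B$ be a small ball around its initial point. All exact trajectories from $\mathcal B$ are at the origin at time $t$.

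Apply Proposition 5(b) with $R=r_0/3$. With probability at least some $c'>0$ independent of $h$, the scheme starts in $\mathcal B$ and lands in $\{r_0/3\le|z|\le2r_0/3\}$ before time $t$ is reached. By the choice of $\Delta$, it is then still in $\mathcal A$ at time $t$.

The initial points whose exact trajectories end in the interior of $\mathcal A$ are disjoint from $\mathcal B$, and the scheme converges for them. Hence
$$\liminf_{h\to0}\mathbb P(Z^h(t)\in\mathcal A)\ge q_t(\mathcal A)+c'.$$
As $\mathcal A$ is closed, no subsequence converges weakly to $q_t$. ∎

**Theorem 2.** With probability $e^{-T}$, independently of $X_0$, all jump increments in (2) vanish. On this event, (2) is the Euler scheme for $2u$, which also satisfies (5) and (6). It thus suffices to consider the deterministic schemes for $u$ and $2u$.

Both initial laws have densities bounded below on a small ball close to a data point. Proposition 5(b), with $\gamma=1$, shows that with probability at least $c/R-o(1)$ the scheme is thrown to distance at least $R$ before time $t$ is reached.

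Off the atoms, $\mathcal S$ is a convex combination of the conditional scores. Their closed form [2] is
$$\mathcal S(x,t\,|\,\mathbf y_j)=-\frac{x'}2-\frac{\sigma}{\sqrt2}\,\frac{Q(\sqrt2|x'|/\sigma)}{e^t-1}\,\frac{x'}{|x'|},\qquad x'=x-e^{-t/2}\mathbf y_j.\tag{12}$$
Since $Q$ is bounded at infinity, $|u(z)|\le C|z|$ for large $|z|$. For large $R$, the remaining steps can therefore reduce $|Z_n|$ only by a bounded factor. This proves the tail bound.

By Fatou's lemma $\mathbb E|X^h(t)|\to\infty$, whereas $p_t$ has finite mean. ∎

## Appendix D. The limit law of the JL sampler

By (12), the radii $r_n=\sqrt2|X_n|/\sigma$ satisfy
$$r_{n+1}=|r_n-\eta_nQ(r_n)|,\qquad\eta_n=\frac{2(e^{h/2}-1)}{e^{t_n}-1}.$$
Put $\tau_n=\sum_{i<n}\eta_i$. The steps $\eta_n$ increase, and $\log(\eta_{n+1}/\eta_n)\le C\eta_n$.

The initial radius $r_0$ has density proportional to $r^{d/2}K_{d/2-1}(r)=-(r^{d/2}K_{d/2}(r))'$. This density equals $e^{-H}/Q$, so $H(r_0)$ is a standard exponential variable.

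### D.1 The functions $Q$ and $G_y$

The representation $K_\nu(r)=\int_0^\infty e^{-r\cosh s}\cosh(\nu s)\,ds$ shows that $Q$ is decreasing. Indeed, $Q(r)$ is the mean of the increasing function $\cosh(ds/2)/\cosh((d/2-1)s)$ under a law that is stochastically decreasing in $r$.

The standard Bessel asymptotics give $Q(\infty)=1$. At zero, they give $Q\sim(d-2)/r$ for $d\ge3$, and $Q\sim1/(r\log(1/r))$ for $d=2$. Combining the asymptotic expansions with the identity $Q'=Q^2-(d-1)Q/r-1$ yields
$$-rQ'/Q\to1\quad(r\to0),\qquad r|Q'|+r^2|Q''|\le CQ\quad(r>0).$$

Thus $H$ is convex, $H(r)\sim r$ at infinity, and $H(r)\le Cr^{7/4}$ for $r\le1$. It follows that $\Pi$ is decreasing, log-convex and locally integrable, with $\Pi(0+)=\infty$ and $\Pi(w)\sim1/w$ at infinity.

By Hawkes' theorem [16], a driftless subordinator with an unbounded log-convex Lévy tail has a nonincreasing potential density. This is the function $\chi$ of Section 3.1. The Laplace transforms satisfy $\hat\chi(q)=1/(q\hat\Pi(q))$, and $\hat\Pi(q)\sim\log(1/q)$ as $q\to0$. Karamata's Tauberian theorem and the monotone density theorem give $\chi(s)\sim1/\log s$ at infinity. Also $\chi(s)\le1/(s\Pi(s))$.

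From (3) and $\chi*\Pi=1$,
$$1-G_y(s)=\int_0^y\chi(s+w)\,\Pi(y-w)\,dw.\tag{13}$$
So $G_y$ is nondecreasing, with $G_y(0)=0$. Differentiating (3), and the identity $\Pi*G_y=1*\Pi(\cdot+y)$, gives
$$0\le G_y'(s)\le\Pi(y)\chi(s),\qquad\int_0^s\Pi(w)\,G_y'(s-w)\,dw=\Pi(s+y).\tag{14}$$
Extend $G_y$ by $0$ on $[-y,0]$ and by $1$ on $(-\infty,-y)$.

### D.2 Excursions

Consider any nondecreasing sequence of steps with $\log(\eta_{n+1}/\eta_n)\le C\eta_n$ and $\eta_n\le\bar\eta$. Let $\Lambda=\log(1/\bar\eta)\to\infty$.

Use the notation of B.1 with $V_n=\eta_nQ$. Then $\eta_n\le\xi_n\le C\sqrt{\eta_n}$, and $-rQ'/Q\ge4/5$ in the core. Let $n_1<n_2<\cdots$ be the core times. I ignore the event $n_1=0$, whose probability tends to zero. Put
$$\rho_j=r_{n_j+1},\qquad D_j=\tau_{n_{j+1}}-\tau_{n_j},$$
and let $\mathbb P_j$ denote conditioning on $n_1,\dots,n_j$.

**Durations.** A step outside the core lowers $H$ by an amount in $[c\eta_n,\eta_n]$. This amount is at least $\eta_n(1-C(r_n-r_{n+1})/r_n)$, by the bound on $rQ'/Q$. Along a descent from $r$ to the core at time $n'$, the ratios $(r_n-r_{n+1})/r_n$ sum to at most $1+\log(r/\xi_{n'-1})$. Finally, $H(\xi_n)\le\eta_n$.

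Hence the time on the clock $\tau$ needed to reach the core from $r$ is
$$H(r)+O\big(\sqrt{\bar\eta}\,(1+\log_+r)\big).\tag{15}$$
The same formula holds for $D_j$ with $r=\rho_j$. In addition, $D_j\le C(H(\rho_j)+\eta_{n_j})$.

**Densities.** The map $|f_n|$ sends each of $(0,\xi_n)$ and $(\xi_n,\infty)$ bijectively onto $(0,\infty)$. Prescribing $n_1,\dots,n_j$ therefore selects an interval of initial radii, which $r_{n_j}$ maps monotonically onto the core.

The ratio $|\dot r_{n_j}|/\xi_{n_j}$ grows by a factor at least $6/5$ from one visit to the next. There are two cases.

- If $D_j$ is below a small constant, then $\xi_{n_{j+1}}/\xi_{n_j}\le\eta_{n_{j+1}}/\eta_{n_j}\le5/4$, while the core step expands by at least $9/5$.
- Otherwise $\rho_j\ge c$, and the core step expands by at least $c/\xi_{n_j}$. This suffices because $\xi_{n_{j+1}}\to0$ uniformly.

The bounds of Lemma 4 thus sum geometrically. The initial density has logarithmic derivative $O(1+1/r)$, so it obeys the same bound as the initial descent. Therefore, under $\mathbb P_j$, the variable $r_{n_j}/\xi_{n_j}$ has a density on $(0,1)$ whose logarithm is Lipschitz, with a uniform constant.

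**Tails.** Write $\eta,\xi$ for their values at time $n_j$, and put $b_j=\mathbb P_j(\rho_j>1)$. The event $\rho_j>\varrho$ is the event $r_{n_j}<r^*(\varrho)$, where $\eta Q(r^*)-r^*=\varrho$.

Suppose $|\log\varrho|=O(\log\Lambda)$. Then $Q(r^*)\sim\varrho/\eta$ and $r^*/\xi\to0$. The asymptotics of $Q$ give $r^*(\varrho)/r^*(1)\sim1/\varrho$, also when $d=2$. By the density estimate and (15), for every fixed $k$,
$$\mathbb P_j(D_j>w)=(1+o(1))\,b_j\,\Pi(w)\qquad\text{uniformly for }\Lambda^{-k}\le w\le\Lambda^k.\tag{16}$$

For all $\varrho\le1$, the bound $-rQ'/Q\ge4/5$ gives $\mathbb P_j(\rho_j>\varrho)\le Cb_j\varrho^{-5/4}$. Since $r^*(\xi)\ge\xi/4$, taking $\varrho=\xi$ gives $b_j\ge c\xi^{5/4}$. Hence $\eta=\xi/Q(\xi)\le Cb_j\sqrt\xi$.

Now use $D_j\le C(H(\rho_j)+\eta)$ and $H(r)\le Cr^{7/4}$. For $\delta$ any fixed negative power of $\Lambda$, we obtain
$$\int_0^\delta\big(\mathbb P_j(D_j>w)+b_j\Pi(w)\big)\,dw\le Cb_j\,\delta^{1/4}.\tag{17}$$

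### D.3 A renewal estimate

**Lemma 6.** *Fix $k$ and $y_0>0$. Let $O_\tau$ be the time from $\tau$ to the first core visit at or after $\tau$. Uniformly for $y\ge y_0$ and $\tau+y\le\Lambda^k$,*
$$\mathbb P(O_\tau>y)=\mathbb E\,G_y(\tau-\tau_{n_1})+o(1).$$

*Proof.* Put $s_j=\tau-\tau_{n_j}$, and let $J$ be the first index with $s_J\le1/\Lambda$. For $j<J$,
$$\mathbb E_j[G_y(s_{j+1})-G_y(s_j)]=\mathbb P_j(D_j>s_j+y)-\int_0^{s_j}\mathbb P_j(D_j>w)\,G_y'(s_j-w)\,dw.$$
By (14), the right side would vanish if $\mathbb P_j(D_j>w)$ were exactly $b_j\Pi(w)$.

Take $\delta=\Lambda^{-4k-8}$. For $w\ge\delta$, use (16) and the positivity of $G_y'$. For $w<\delta$, use (17) and $G_y'(s_j-w)\le C\Lambda$. The absolute value of the right side is then at most
$$o(1)\,\mathbb P_j(D_j>s_j+y)+Cb_j\Lambda\,\delta^{1/4}.$$

At most one excursion starting before $\tau$ has $D_j>s_j+y$. So the first terms have expected sum $o(1)$. At most $\tau+1$ of these excursions have $D_j>1$, so (16) gives $\mathbb E\sum_{j<J}b_j\le C(\tau+1)$. The second terms therefore have expected sum $O(1/\Lambda)$. We conclude that
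$$\mathbb EG_y(s_J)=\mathbb EG_y(s_1)+o(1).$$

If $s_J\le0$, then $G_y(s_J)$ is the indicator of $\{O_\tau>y\}$. If $0<s_J\le1/\Lambda$, then $G_y(s_J)=o(1)$ by (14).

It remains to bound the probability that $0<s_J\le1/\Lambda$ and $O_\tau>y$. This requires an excursion longer than $y$ that starts in $[\tau-1/\Lambda,\tau)$. At most one excursion starting there is longer than $1/\Lambda$. By (16), the probability is at most $2\Pi(y)/\Pi(1/\Lambda)=o(1)$. ∎

### D.4 Proof of Theorem 3

In both parts, Lemma 6 is applied with the steps held constant after the index $n$ of interest. By (15), $\tau_{n_1}-H(r_0)\to0$ in probability, and $O_{\tau_n}$ approximates $H(r_n)$.

**Part 1.** For $n=\lfloor(T-t)/h\rfloor$, we have $\bar\eta=O(h)$ and
$$\tau_n\to\int_t^T\frac{ds}{e^s-1}=\tau.$$
Lemma 6 gives
$$\mathbb P(O_{\tau_n}>y)\to\int_0^\infty e^{-s}G_y(\tau-s)\,ds,$$
which is the right side of (4). This limit is continuous in $y>0$, so by (15) it is also the limit of $\mathbb P(H(r_n)>y)$.

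By (13), $G_y(s)\to1$ as $y\to0$ for every $s>0$. Hence the limit law has no mass at the origin.

**Part 2.** When $m$ steps remain, the step size is $\asymp1/m$, and the remaining time on the clock $\tau$ is $\log m+O(1)$. Fix $\theta\in(0,1)$ and take
$$n=N-\lceil e^{(\log N)^\theta}\rceil.$$
Then $\tau_n\sim\log N$ and $\Lambda\sim(\log N)^\theta$. Lemma 6 therefore applies with $y=(\log N)^\alpha$, for each $\alpha\in(0,1)$.

By (13), $1-G_y(s)$ lies between $\chi(s+y)\int_0^y\Pi$ and $\chi(s)\int_0^y\Pi$. For $s\sim\log N$, both bounds are asymptotic to $\log y/\log s$, which tends to $\alpha$. Using (15) and $H(r)\sim r$, we obtain
$$\frac{\log r_n}{\log\log N}\ \Longrightarrow\ \mathrm{Uniform}[0,1].$$

While the radius exceeds $1$, the remaining steps move it by at most $O((\log N)^\theta)$ in total. Hence $r_N/r_n\to1$ on the event $r_n>(\log N)^{2\theta}$. For $\theta<1/2$, this event has probability tending to $1-2\theta$. Letting $\theta\to0$ proves the claim. ∎
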